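# Approximately-isometric Nyström diffusion maps can require dictionaries of linear size

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion Maps (DM) represent a dataset by a few eigenvectors of a normalized Gaussian kernel. Salhov, Bermanis, Wolf and Averbuch replace these eigenvectors by a Nyström-based map. It is computed from a dictionary of data points and is meant to preserve every diffusion distance up to an additive error. They leave open how much a better choice of the dictionary can gain.

This paper bounds that gain for all dictionaries at once. For every $\rho\ge1$ and $n\ge C\rho^8$, we construct $n$ points with comparable degrees, in a dimension that grows with $n$, that have the following property. Every dictionary whose distance error is at most $\rho$ times the truncation error of the four-coordinate DM has at least $cn/\rho^5$ members. Conversely, $Cn/\rho^4$ members suffice for every dataset of this size with comparable degrees. The worst-case size at a fixed $\rho$ is therefore linear in $n$, although $O(\sqrt n\log n)$ members suffice for constant-factor accuracy in mean square. For small dictionaries, we also determine the worst-case loss up to a constant factor.

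*Keywords:* Diffusion maps, Nyström extension, Distance preservation, Dictionary size, Lower bounds

## 1. Introduction

Kernel methods describe a high-dimensional dataset through the affinities between its members. In the Diffusion Maps (DM) method [4], these affinities define a random walk, and two points are close when the walks that start from them have similar distributions. A few leading eigenvectors of the kernel often reproduce these diffusion distances accurately. For a large number $n$ of points, however, the eigenvectors are expensive to compute.

The Nyström extension [5] lowers this cost by reconstructing the kernel from $s$ of its columns. Salhov, Bermanis, Wolf and Averbuch [9] use it to define the Orthogonal Nyström-based Map (ONM), which reproduces the diffusion geometry exactly on a dictionary of $s$ data points. Their μIDM algorithm selects the dictionary in one scan, with the aim of keeping the error in every pairwise distance below $\mu$. Its cost analysis favors it over DM when $s\ll\sqrt n$. In [9, Section 8], they propose to improve the dictionary by reordering the scan, by pivoting, and by fusing several dictionaries.

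Each of these proposals outputs the ONM of some subset of the data, so none can do better than the best subset. We study how large the best subset must be for the ONM to be about as accurate as DM truncated to $k$ coordinates.

Similar questions have been studied for several matrix norms. In the trace norm, $O(k)$ columns come within a constant factor of the best rank-$k$ error [6]. In the entrywise maximum norm, $2k-1$ columns come within a factor $O(k)$ [11]. The closest lower bounds are those of Wang and Zhang [13]. They show that every choice of $s$ columns can lose a factor of order $\sqrt{kn}/s$ in the Frobenius norm and of order $n/s$ in the spectral norm.

Diffusion distances are governed by a different quantity, namely the norms of the individual columns of the residual. These can be bounded from above through the spectral norm, as in [3], but a large spectral error need not produce a large column. In the examples of [13], about $\sqrt{kn}$ dictionary members already make every column accurate. This suggests that $\sqrt{kn}$ is the right dictionary size, and in mean square it is sufficient up to a logarithm (Proposition 3.3).

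We show that, for the largest distance error, the worst-case size is of order $n$. This holds for the Gaussian kernel in high ambient dimension, with nearly equal degrees, with $k=4$, and with a large spectral gap after $\sigma_4$. In diffusion coordinates, the example is one tight cluster and six outliers. Admitting an outlier to the dictionary misplaces a point of the cluster. Admitting that point misplaces another one, and the process cannot stop before it has used a fixed fraction of the data. We also prove an upper bound, which shows that this fraction decays polynomially in the permitted loss.

The obstruction comes from the Nyström formula. One may instead project the diffusion vectors orthogonally onto the span of the dictionary vectors, as in [2]. By a theorem of Neumayer and T. Ullrich, stated in [11, Remark 8], some $2k-1$ vectors of a finite set span a subspace whose largest distance to the set is at most twice that of the best $k$-dimensional subspace. Thus seven dictionary members suffice for orthogonal projection on our example.

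Section 2 fixes the notation and states the main result. Section 3 proves the upper bounds. Section 4 describes DM and the ONM for a wide kernel, and Section 5 uses this description to construct the example. Section 6 completes the proof of the main result, and Section 7 discusses its scope.

## 2. Problem formulation

Throughout, $\|\cdot\|$ is the Euclidean or the operator norm, $e_i$ is a standard basis vector, and $\mathbf 1$ is the all-ones vector. The letters $c,C$ denote positive absolute constants.

### 2.1. Diffusion map and Nyström-based map

Let $M$ consist of $n$ distinct points of a Euclidean space, and let $\varepsilon>0$. Define

$$K_{xy}=e^{-\|x-y\|^2/\varepsilon},\qquad q(x)=\sum_{y\in M}K_{xy},\qquad Q=\operatorname{diag}(q),\qquad A=Q^{-1/2}KQ^{-1/2}.$$

The matrix $A$ has eigenvalues $1=\sigma_1>\sigma_2\ge\dots\ge\sigma_n>0$ and orthonormal eigenvectors $\phi_j$, where $\phi_1$ is proportional to $\sqrt q$. Up to an orthogonal change of coordinates, the DM embedding is

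$$\Phi(x)=q(x)^{-1/2}Ae_x .$$

Let $P_k$ be the orthogonal projection onto the span of $\phi_1,\dots,\phi_k$, with ties broken arbitrarily. The truncated DM is $P_k\Phi$. Its first coordinate is constant.

A *dictionary* is a nonempty set $S\subseteq M$. Its Nyström approximation and residual are

$$\widehat A_S=A_{(M,S)}A_{(S,S)}^{-1}A_{(S,M)},\qquad R_S=A-\widehat A_S .$$

The ONM of [9, Definition 4.1] has the Gram matrix $Q^{-1/2}\widehat A_S^2Q^{-1/2}$. Up to an isometry, it is therefore

$$\widehat\Phi_S(x)=q(x)^{-1/2}\widehat A_Se_x=\Phi(x)-q(x)^{-1/2}R_Se_x. \tag{2.1}$$

We use two standard properties of Schur complements. First,

$$u^TR_Su=\min_{\operatorname{supp}v\subseteq S}(u-v)^TA(u-v). \tag{2.2}$$

Hence $0\preceq R_{S'}\preceq R_S\preceq A$ for $S\subseteq S'$, and $R_Se_x=0$ for $x\in S$. Second, for $x\notin S$,

$$R_{S\cup\{x\}}=R_S-\frac{R_Se_xe_x^TR_S}{(R_S)_{xx}} . \tag{2.3}$$

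### 2.2. The loss of the best dictionary

**Definition 2.1** *(Distortion and truncation error).* The distortion of a dictionary $S$ and the truncation error of order $k$ are

$$\Delta(S)=\max_{x,y\in M}\Big|\,\|\widehat\Phi_S(x)-\widehat\Phi_S(y)\|-\|\Phi(x)-\Phi(y)\|\,\Big|,\qquad \tau_k=\max_{x\in M}\|(I-P_k)\Phi(x)\|.$$

In the terminology of [9], the ONM is $\mu$-isometric to DM exactly when $\Delta(S)\le\mu$. The truncated DM is $2\tau_k$-isometric to DM.

Let $\kappa=\bar q/q_{\min}$ be the ratio of the mean degree to the smallest degree. We say that the degrees are *comparable* if $\kappa\le2$. The worst-case loss of the best dictionary is

$$\Gamma(n,k,s)=\sup_M\ \min_{1\le|S|\le s}\frac{\Delta(S)}{\tau_k},$$

where $M$ ranges over datasets of $n$ points with comparable degrees, in any ambient dimension.

**Theorem 2.1.** *There are $c,C>0$ such that, for $k\ge4$ and $6k\le s\le cn$,*

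$$c\left(\frac{\sqrt{kn}}{s}+\Big(\frac ns\Big)^{1/5}\right)\le\Gamma(n,k,s)\le C\left(\frac{\sqrt{kn}}{s}+\Big(\frac ns\Big)^{1/4}\right).$$

*If also $s^3\le k^2n$, then $\Gamma(n,k,s)$ has the exact order $\sqrt{kn}/s$.*

The first term of the lower bound comes from the matrix used in [13]. The second term is the main contribution, and it gives the linear dictionary size.

**Corollary 2.2.** *There are $c,C>0$ such that the following holds for $\rho\ge1$ and $n\ge C\rho^8$. Every dataset of $n$ points with comparable degrees has a dictionary with $\Delta(S)\le\rho\tau_4$ and $|S|\le Cn/\rho^4$. Some such dataset has no dictionary with $\Delta(S)\le\rho\tau_4$ and $|S|\le cn/\rho^5$.*

## 3. Upper bounds on the dictionary size

The results of this section hold for every dataset, with an explicit dependence on $\kappa$.

**Theorem 3.1.** *If $k\ge1$ and $6k\le s\le n$, then some dictionary $S$ with $|S|\le s$ satisfies*

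$$\frac{\Delta(S)}2\le\max_{x\in M}\|\Phi(x)-\widehat\Phi_S(x)\|\le10\,\kappa^{1/4}\left(\frac{\sqrt{kn}}s+\Big(\frac ns\Big)^{1/4}\right)\tau_k .$$

The proof uses the following bound on the spectral tail:

$$\theta^2:=\sum_{j>k}\sigma_j^2=\sum_{x\in M}q(x)\,\|(I-P_k)\Phi(x)\|^2\le n\bar q\,\tau_k^2. \tag{3.1}$$

It also needs Lemma 3.2, which applies the known maximal-volume argument. See [11, Theorem 7 and Remark 8] for that argument and its history.

**Lemma 3.2.** *If $2k<n$, there is a set $S_1$ of size $2k$ such that $(R_S)_{xx}\le3\,q(x)\,\tau_k/\sqrt{q_{\min}}$ for all $S\supseteq S_1$ and $x\in M$.*

**Proof.** Put $A'=Q^{-1/2}AQ^{-1/2}$ and $\tau=\tau_k/\sqrt{q_{\min}}$. The matrix $A'$ is the sum of a matrix of rank $k$ and the matrix with columns $Q^{-1/2}(I-P_k)\Phi(x)$. These columns have norm at most $\tau$.

Let $S_1$ maximize $\det A'_{(S_1,S_1)}$ among sets of size $2k$. Fix $x\notin S_1$ and put $U=S_1\cup\{x\}$. By the Eckart–Young theorem, the squares of the $k+1$ smallest eigenvalues of $A'_{(U,U)}$ sum to at most $(2k+1)\tau^2$. The mean of these eigenvalues is thus at most $\sqrt2\,\tau$, and

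$$\operatorname{tr}\big(A'_{(U,U)}\big)^{-1}\ge\frac{k+1}{\sqrt2\,\tau}.$$

By Cramer's rule and the choice of $S_1$, the largest diagonal entry of this inverse is the one at $x$. That entry equals $q(x)/(R_{S_1})_{xx}$. Hence $(R_{S_1})_{xx}/q(x)\le\frac{2k+1}{k+1}\sqrt2\,\tau\le3\tau$. Eq. (2.2) extends the bound to $S\supseteq S_1$. □

**Proof of Theorem 3.1.** The first inequality is the triangle inequality. For the second, let $t=\lfloor s/3\rfloor$, so that $t\ge2k$ and $t\ge s/4$.

Guruswami and Sinop [6, Theorem 1.1] show that every real matrix has $t$ columns whose span leaves a squared Frobenius error at most $\frac{t+1}{t+1-k}$ times that of the best rank-$k$ approximation. Applied to $A^{1/2}$, this gives a set $S_2$ of size $t$ with

$$\operatorname{tr}R_{S_2}\le\Big(1+\frac{2k}t\Big)\sum_{j>k}\sigma_j .$$

Start from $S_1\cup S_2$ and add $t$ points, each time choosing the one that decreases the trace of the residual the most. This is the greedy rule of [10]. The final set has at most $s$ members, so by Weyl's inequality its residual has trace at least $\sum_{j>s}\sigma_j$. The total decrease is therefore at most

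$$\frac{2k}t\sum_{j>k}\sigma_j+\sum_{k<j\le s}\sigma_j\le\Big(\frac{2k\sqrt n}t+\sqrt s\Big)\theta .$$

Let $S$ be the set at the beginning of the step with the smallest decrease. By Eq. (2.3) and the greedy choice, every $x\notin S$ satisfies

$$\frac{\|R_Se_x\|^2}{(R_S)_{xx}}\le\Big(\frac{32k\sqrt n}{s^2}+\frac4{\sqrt s}\Big)\theta .$$

Lemma 3.2 and Eqs. (2.1) and (3.1) now give

$$\|\Phi(x)-\widehat\Phi_S(x)\|^2\le\sqrt\kappa\,\Big(\frac{96\,kn}{s^2}+12\sqrt{\frac ns}\Big)\tau_k^2 .$$

For $x\in S$, the error is zero. □

In mean square, the second term of Theorem 3.1 is unnecessary. This follows quickly from known sampling results.

**Proposition 3.3.** *If $1\le k<n$, then some dictionary with $|S|\le C\sqrt{kn}\log n$ satisfies $\frac1n\sum_x\|\Phi(x)-\widehat\Phi_S(x)\|^2\le2\kappa\tau_k^2$.*

**Proof.** For $\lambda>0$, let $d_\lambda=\sum_j\sigma_j/(\sigma_j+\lambda)$. By [8, Theorem 3], some set $S$ of size $O((1+d_\lambda)\log(2+d_\lambda))$ has $R_S\preceq\lambda I$. Take $\lambda=\theta/\sqrt k$, so that $d_\lambda\le k+\sqrt{kn}$. Since also $0\preceq R_S\preceq A$, we have $\|R_S\|_F^2\le k\lambda^2+\theta^2=2\theta^2$. The claim follows from Eqs. (2.1) and (3.1). □

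## 4. Diffusion maps with a wide kernel

When the kernel is much wider than the dataset, its spectrum is determined by low-order Taylor terms. This regime is known as the flat limit [1]. Proposition 4.1 identifies DM and the ONM in this limit.

Let $z_1,\dots,z_n\in\mathbb R^d$ satisfy $\sum_iz_i=0$, with repetitions allowed. Let $Z$ have the rows $z_i^T$, and put $B=ZZ^T$. For $\eta>0$, let $M_\eta$ consist of the distinct points

$$x_i=\sqrt{\varepsilon/2}\,\big(\sqrt\eta\,z_i,\ \eta e_i\big)\in\mathbb R^{d+n}.$$

We identify these points with their indices. Let $\Pi_S$ be the orthogonal projection onto $\operatorname{span}\{z_i:i\in S\}$.

**Proposition 4.1.** *Put $\gamma=n^{3/2}/\eta$ and $p_\eta=\phi_1/\sqrt{n\bar q}$, where $\phi_1$ is positive. As $\eta\to0$, all degrees of $M_\eta$ tend to $n$, and the following hold.*

1. *$\frac n\eta(A-\phi_1\phi_1^T)\to B$ and $\gamma(\Phi(x_i)-p_\eta)\to Zz_i$.*
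2. *If the $r$-th largest eigenvalue of $B$ exceeds the next one, and $P$ projects onto its $r$ leading eigenvectors, then $\gamma\tau_{r+1}\to\max_i\|(I-P)Zz_i\|$.*
3. *For every dictionary $S$, there is $h\in\mathbb R^n$ such that, for all $i$,*
$$\gamma\big(\widehat\Phi_S(x_i)-p_\eta\big)\to Z\Pi_Sz_i-h_i\,h .$$

**Proof.** We have $K=DHD$, where $D=I+O(\eta)$ is diagonal and $H_{ij}=\exp(\eta B_{ij}+\eta^2\delta_{ij})$. By the exponential series and the Schur product theorem,

$$H=\mathbf 1\mathbf 1^T+\eta B+\eta^2E_\eta,\qquad E_\eta\succeq0,\qquad E_\eta=O(1). \tag{4.1}$$

In particular, $Q=nI+O(\eta)$.

Put $w=D\mathbf 1$. Then $q=DHw$ and $n\bar q=w^THw$, so

$$A-\phi_1\phi_1^T=Q^{-1/2}D\Big(H-\frac{Hww^TH}{w^THw}\Big)DQ^{-1/2}.$$

Since $B\mathbf 1=0$, we have $Bw=O(\eta)$. Hence $Hw=(\mathbf 1^Tw)\mathbf 1+O(\eta^2)$, and the matrix in parentheses is $\eta B+O(\eta^2)$. This proves the first limit in part 1. The second follows from

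$$\Phi(x_i)-p_\eta=q(x_i)^{-1/2}(A-\phi_1\phi_1^T)e_i .$$

Part 2 follows from part 1, because a spectral projection is continuous at a spectral gap.

For part 3, let $R_S^H$ be the Nyström residual of $H$, so that $R_S=Q^{-1/2}DR_S^HDQ^{-1/2}$. Fix $j\in S$ and $u\in\mathbb R^n$. We claim that

$$\eta^{-1}u^TR_S^Hu\ \to\ f(u):=\min\big\{\|Z^T(u-v)\|^2:\ \operatorname{supp}v\subseteq S,\ \mathbf 1^T(u-v)=0\big\}. \tag{4.2}$$

Substituting a minimizer for $f(u)$ into Eq. (2.2), written for $H$, shows that the upper limit is at most $f(u)$.

Conversely, let $v_\eta$ be the minimizer in Eq. (2.2) for $H$, and put $t_\eta=\mathbf 1^T(u-v_\eta)$. By Eq. (4.1),

$$t_\eta^2+\eta\|Z^T(u-v_\eta)\|^2\le u^TR_S^Hu=O(\eta),$$

so $t_\eta\to0$. The vector $v_\eta+t_\eta e_j$ is feasible for $f(u)$. Therefore

$$\sqrt{f(u)}\le\big(\eta^{-1}u^TR_S^Hu\big)^{1/2}+|t_\eta|\,\|z_j\|,$$

which proves Eq. (4.2).

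Let $\Pi'$ project onto $\operatorname{span}\{z_i-z_j:i\in S\}$. Then $f(u)=\|(I-\Pi')(Z^Tu-(\mathbf 1^Tu)z_j)\|^2$. The projection $I-\Pi'$ is the orthogonal sum of $I-\Pi_S$, which annihilates $z_j$, and $\Pi_S-\Pi'$, which has rank at most one. Thus

$$f(u)=\|(I-\Pi_S)Z^Tu\|^2+\langle h,u\rangle^2$$

for a vector $h$ that does not depend on $u$. By polarization, $\eta^{-1}R_S^H\to Z(I-\Pi_S)Z^T+hh^T$. Part 3 now follows from part 1 and Eq. (2.1). □

## 5. The lower bound construction

**Theorem 5.1.** *There is an absolute constant $L_0$ with the following property. For all integers $L\ge L_0$ and $n\ge7L^8$, and every $\varepsilon>0$, there is a dataset of $n$ points in $\mathbb R^n$ such that:*

1. *any two degrees are within a factor $2$ of each other, and $\sigma_5\le3\sigma_4/L$;*
2. *every dictionary $S$ with $|S|\le n/(28L^5)$ satisfies*
$$\Delta(S)\ge\frac L{120}\,\tau_4\qquad\text{and}\qquad\Delta(S)\ge\frac1{35}\operatorname{diam}\Phi(M).$$

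The construction has three steps. Section 5.1 builds a path along which the error propagates. Section 5.2 adds data points that make this error visible in the diffusion distances, and that a small dictionary cannot use to remove it. Section 5.3 takes three copies of the result, to overcome the term $h_ih$ in Proposition 4.1.

Throughout this section, $L$ is sufficiently large, and

$$J=\lfloor n/(7L^6)\rfloor\ge L^2,\qquad N=JL^6\ge L^8 .$$

Note that $n/(28L^5)\le JL/2$.

### 5.1. Propagation of the error along a path

Consider the path with vertices $-1,0,\dots,JL$, in which edge $i$ joins $i-1$ to $i$. Associate with its edges the vectors

$$a_0=\frac{e_0-e_{-1}}L,\qquad a_i=e_i-e_{i-1}\quad(1\le i\le JL)$$

in $\mathbb R^{JL+2}$. The matrix $\nabla$ with rows $a_i^T$ satisfies $\|\nabla\|\le2$.

Define a matrix $G$, with rows indexed by $-1,0,\dots,J$ and columns indexed by the vertices, by

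$$G_{-1,-1}=L^2,\qquad G_{jv}=\max\{0,\,L-|v-jL|\}\quad(j,v\ge0).$$

All other entries are zero. The rows of the block $G_0=(G_{jv})_{j,v\ge0}$ are hat functions. Its column sums equal $L$ and its row sums are at most $L^2$. Hence

$$\|G_0\|^2\le L^3,\qquad\|G\|=L^2,\qquad\|Ga_0\|=\sqrt{L^2+1},\qquad\|Ga_i\|=\sqrt2\quad(i\ge1). \tag{5.1}$$

**Lemma 5.2.** *Let $T\subseteq\{0,\dots,JL\}$ have at most $JL/2$ elements, and let $\pi_T$ be the orthogonal projection onto $\operatorname{span}\{a_i:i\in T\}$.*

1. *If $0\notin T$, then $\|G\pi_Ta_0\|\le2$.*
2. *If $0\in T$, then $\|G(I-\pi_T)a_i\|\ge L/8$ for some $i\ge1$.*

**Proof.** The edges in $T$ split the vertices into connected intervals, which we call runs. The projection $I-\pi_T$ replaces a vector by its mean on each run. For a run $V$, it thus sends every $e_v$ with $v\in V$ to $\bar e_V=|V|^{-1}\sum_{v'\in V}e_{v'}$.

If $0\notin T$, then $\{-1\}$ is a run. So $\pi_Ta_0=(e_0-\bar e_V)/L$, where $V$ is the run that contains $0$. The columns of $G_0$ have norm at most $L$, and part 1 follows.

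Now let $0\in T$. Call a run *short* if it has fewer than $L$ vertices. There are $JL+2-|T|\ge JL/2+2$ runs on $JL+2$ vertices, so some run is short. Let $V$ be the leftmost short run.

Suppose that $V$ is the first run. It contains $-1$ and $0$, so an edge $i\ge1$ joins it to the next run $V'$. Then $(I-\pi_T)a_i=\bar e_{V'}-\bar e_V$. Coordinate $-1$ of its image under $G$ has modulus $L^2/|V|\ge L$.

Otherwise, $V$ is preceded by a run $V'$ with at least $L$ vertices. Let $b\ge0$ be the last vertex of $V'$, and put $i=b+1$ and $j=\lfloor b/L\rfloor$. Define

$$u=e_j+2e_{j+1}+3e_{j+2},\qquad\psi=G^Tu,$$

omitting the last term of $u$ if $j+2>J$. Then $\psi(-1)=0$, and

$$\psi(v)=\max\{0,\,v-(j-1)L\}\qquad\text{for all vertices }0\le v\le(j+2)L .$$

Since $V$ is short, it lies in this range, and $\psi\ge\psi(b)$ on $V$.

On $V'$, the function $\psi$ is nondecreasing. Since $\psi(b)\ge L$, we also have $\psi(b-r)\le\psi(b)-r$ for $0\le r<L$. The mean of $\psi$ on $V'$ is at most its mean on the last $L$ vertices of $V'$, which is at most $\psi(b)-(L-1)/2$. Therefore

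$$\|G(I-\pi_T)a_i\|\ge\frac{\langle\psi,\bar e_V-\bar e_{V'}\rangle}{\|u\|}\ge\frac{L-1}{2\sqrt{14}}\ge\frac L8 .\qquad\square$$

### 5.2. A block of links and observers

We next realize $G$ by data points. Its action is spread over so many of them that any small subset carries little of it. Lemma 5.3 supplies the required frame. It is a version of the uncertainty principle for random frames [7], and it is proved in Appendix A.

**Lemma 5.3.** *There is an $N\times(J+2)$ matrix $W$ with orthonormal columns, indexed by $-1,\dots,J$, such that:*

1. *the entries of column $-1$ have modulus $N^{-1/2}$;*
2. *every row $w_l^T$ has norm at most $3L^{-3}$;*
3. *every submatrix $W_U$ formed by at most $JL$ rows has $\|W_U\|\le L^{-2}/100$.*

The *block* consists of the following vectors in $\mathbb R^{JL+2}\oplus\mathbb R^N$:

- the *outlier* $z^*=(a_0,0)$;
- the *links* $(a_i,0)$, for $1\le i\le JL$;
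- the *observers* $(G^Tw_l,e_l)$, for $1\le l\le N$.

Let $Y$ be the matrix that has these vectors as rows. Then $Y(u,v)=(\nabla u,\ WGu+v)$, and so

$$\|Y\|\le L^2+3\le2L^2,\qquad\|Gu\|\le\|Y(u,0)\|\le\|Gu\|+2\|u\|. \tag{5.2}$$

Lemma 5.4 describes the true geometry of the block, and Lemma 5.5 describes its approximation by a dictionary.

**Lemma 5.4.** *Every link or observer $z$ has $\|Yz\|\le6$, and $L\le\|Yz^*\|\le L+1$. The two largest eigenvalues of $YY^T$ satisfy $\lambda_1\ge L^4$ and $\lambda_2\le2L^3$. The distance from $Yz^*$ to the leading eigenspace is at most $4$.*

**Proof.** The bounds for the links and the outlier follow from Eqs. (5.1) and (5.2). For an observer $z$, put $g=G^Tw_l$. Lemma 5.3 gives

$$\|g\|\le L^2N^{-1/2}+3L^{-3/2}\le\tfrac12,\qquad\|Gg\|\le L^4N^{-1/2}+3\le4 .$$

Thus $\|Yz\|\le2\|g\|+\|Gg\|+1\le6$.

Let $y=Y(e_{-1},0)$, and let $Y_0$ consist of the other columns of $Y$. Then

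$$YY^T=yy^T+Y_0Y_0^T,\qquad L^2\le\|y\|\le L^2+1,\qquad\|Y_0\|^2\le(L^{3/2}+3)^2\le2L^3 .$$

The eigenvalue bounds follow from Weyl's inequality.

A unit leading eigenvector $\omega$ satisfies $\lambda_1\omega=\langle y,\omega\rangle y+Y_0Y_0^T\omega$. Hence the sine of the angle between $\omega$ and $y$ is at most $2/L$. Since $Yz^*=(Y(e_0,0)-y)/L$, its distance from the span of $\omega$ is at most

$$\frac{L+2}L+\frac2L\cdot\frac{L^2+1}L\le4 .\qquad\square$$

**Lemma 5.5.** *Let $\Sigma$ be a possibly empty set of at most $JL/2$ vectors of the block, and let $\Pi$ be the orthogonal projection onto its span.*

1. *If $z^*\notin\Sigma$, then $\|Y\Pi z^*\|\le L/40$.*
2. *If $z^*\in\Sigma$, then $\|Y\Pi z\|\ge L/10$ for some link $z$.*

**Proof.** Let $T=\{i\ge0:(a_i,0)\in\Sigma\}$, and let $U$ index the observers in $\Sigma$. Then $\Pi=(\pi_T\oplus0)+\Pi'$, where $\Pi'$ projects onto the span of the vectors

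$$\xi_l=\big((I-\pi_T)G^Tw_l,\ e_l\big),\qquad l\in U.$$

Because of their second components, the Gram matrix of these vectors is at least the identity.

Let $z=(a_i,0)$ and $r=(I-\pi_T)a_i$. Then $\langle\xi_l,z\rangle=\langle w_l,Gr\rangle$, and therefore $\|\Pi'z\|\le\|W_UGr\|$. By Lemma 5.3 and Eq. (5.2),

$$\|Y\Pi z-Y(\pi_Ta_i,0)\|\le2L^2\,\|W_U\|\,\|Gr\|\le\frac{\|Gr\|}{50}. \tag{5.3}$$

If $z^*\notin\Sigma$, take $i=0$. Lemma 5.2 gives $\|Y(\pi_Ta_0,0)\|\le3$ and $\|Gr\|\le L+3$. By Eq. (5.3), $\|Y\Pi z^*\|\le3+(L+3)/50\le L/40$.

If $z^*\in\Sigma$, Lemma 5.2 gives $i\ge1$ with $\|Gr\|\ge L/8$. Also $\|Y(\pi_Ta_i,0)\|\ge\|G\pi_Ta_i\|\ge\|Gr\|-\sqrt2$. By Eq. (5.3),

$$\|Y\Pi z\|\ge\frac{49}{50}\cdot\frac L8-\sqrt2\ge\frac L{10}.\qquad\square$$

### 5.3. Distance accuracy of an arbitrary dictionary

**Proof of Theorem 5.1.** Take three copies of the block in mutually orthogonal spaces. Replace each vector $z$ by the pair $\pm2^{-1/4}z$. This gives $6(N+JL+1)<n$ vectors. Add zero vectors to obtain $z_1,\dots,z_n$, and let $o$ be the index of one of the zero vectors. The sum of all vectors is zero, so Proposition 4.1 applies. The points of $M_\eta$ can be placed isometrically in $\mathbb R^n$.

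*The limit of DM.* Put $b_i=Zz_i$. If $z_i=\pm2^{-1/4}z$, then $b_i$ equals $\pm2^{-1/2}(Yz,-Yz)$ on the coordinates of its copy and vanishes elsewhere. Thus $\|b_i\|=\|Yz\|$. The nonzero eigenvalues of $B$ are those of $\sqrt2\,YY^T$, each repeated three times. Lemma 5.4 and Proposition 4.1, with $r=3$, give

$$\lim_{\eta\to0}\frac{\sigma_5}{\sigma_4}\le\frac2L,\qquad\lim_{\eta\to0}\gamma\tau_4\le6,\qquad\lim_{\eta\to0}\gamma\operatorname{diam}\Phi(M_\eta)\le2L+2. \tag{5.4}$$

*The limit of the ONM.* Fix a dictionary $S$ with $|S|\le JL/2$. Let $h$ be given by Proposition 4.1, and put

$$F_i=Z\Pi_Sz_i,\qquad\widehat b_i=F_i-h_ih .$$

Then $\gamma\Delta(S)$ tends to

$$\Delta_0=\max_{i,j}\big|\,\|\widehat b_i-\widehat b_j\|-\|b_i-b_j\|\,\big|.$$

For each copy, let $\Sigma$ be the set of block vectors that occur in $S$ with either sign, and let $\Pi$ project onto their span. If $z_i=\pm2^{-1/4}z$ belongs to this copy, then $\|F_i\|=\|Y\Pi z\|$. Vectors $F_i$ from different copies are orthogonal, and $b_o=F_o=0$. Since there are three copies, one of the following cases occurs.

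*Case 1: two copies have $z^*\in\Sigma$.* Lemma 5.5 gives links $i$ and $j$ such that $F_i$ and $F_j$ are orthogonal and have norm at least $L/10$. By Bessel's inequality, one of them, say $F_i$, is at distance at least $\|F_i\|/\sqrt2$ from the span of $h$. Hence

$$\|\widehat b_i-\widehat b_o\|=\|F_i-(h_i-h_o)h\|\ge\frac L{10\sqrt2},\qquad\|b_i-b_o\|\le6 .$$

It follows that $\Delta_0\ge L/16$.

*Case 2: two copies have $z^*\notin\Sigma$.* Take an outlier from each of them, with indices $i$ and $j$. The points $b_o,b_i,b_j$ form a right triangle whose legs have length at least $L$. Each of its three triangle inequalities therefore has slack at least $(2-\sqrt2)L$.

The points $-h_oh,-h_ih,-h_jh$ are collinear, so one of their triangle inequalities has slack zero. By Lemma 5.5, passing to $\widehat b_o,\widehat b_i,\widehat b_j$ moves two of these points by at most $L/40$ each. This increases the slack by at most $L/10$. Passing to $b_o,b_i,b_j$ increases it by at most a further $3\Delta_0$. Thus $(2-\sqrt2)L\le L/10+3\Delta_0$, and again $\Delta_0\ge L/16$.

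*The choice of $\eta$.* There are finitely many dictionaries. Hence, for one sufficiently small $\eta$, we have $\gamma\Delta(S)\ge L/17$ for every $S$ with $1\le|S|\le JL/2$. By Proposition 4.1 and Eq. (5.4), we may also require that part 1 of the theorem holds, that $\gamma\tau_4\le7$, and that $\gamma\operatorname{diam}\Phi(M_\eta)\le2L+3$. These inequalities imply part 2. □

## 6. The loss for a general number of coordinates

The term $\sqrt{kn}/s$ in Theorem 2.1 comes from $k$ distant regular simplices. Their limiting kernel is the block matrix used for lower bounds in [6,13]. Appendix B verifies that its error appears in the pairwise distances.

**Proposition 6.1.** *Let $1\le k\le s$, and suppose that $\alpha=\sqrt{kn}/s\ge20$. Then some dataset of $n$ points with comparable degrees has $\Delta(S)\ge\alpha\tau_k/4$ for every dictionary with $|S|\le s$.*

**Proof of Theorem 2.1.** The upper bound is Theorem 3.1. For the lower bound, put $\alpha=\sqrt{kn}/s$ and $\beta=(n/s)^{1/5}$. If $c$ is small enough, then $s\le cn$ implies $\beta\ge\max\{20,\,2L_0+2\}$.

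If $\alpha\ge\beta$, then Proposition 6.1 gives $\Gamma(n,k,s)\ge\alpha/4$.

If $\alpha<\beta$, then $\beta^5/\sqrt n=\sqrt n/s<\beta$, so $n>\beta^8$. The integer $L=\lfloor\beta/2\rfloor$ therefore satisfies $n\ge7L^8$ and $s\le n/(28L^5)$. Since $\tau_k\le\tau_4$, Theorem 5.1 gives $\Gamma(n,k,s)\ge L/120$.

In both cases, $\Gamma(n,k,s)\ge c(\alpha+\beta)$. Finally, $s^3\le k^2n$ is equivalent to $(n/s)^{1/4}\le\alpha$, and the two bounds then have the same order. □

**Proof of Corollary 2.2.** For the lower bound, apply Theorem 5.1 with $L=\lceil\max\{L_0,121\rho\}\rceil$.

For the upper bound, put $s=\lceil C'n/\rho^4\rceil$, where $C'$ is a large constant. If $s\ge n$, take $S=M$. Otherwise, apply Theorem 3.1 with $k=4$. Since $n\ge\rho^8$, we have $2\sqrt n/s\le2/C'$ and $(n/s)^{1/4}\le\rho/(C')^{1/4}$. Thus $\Delta(S)\le\rho\tau_4$. □

## 7. Discussion and conclusions

A small truncation error and a large spectral gap do not guarantee that the ONM has a small dictionary of comparable accuracy. The lower bound covers every subset of the data. It therefore applies to every scanning order, pivoting rule, random sampling rule and dictionary fusion scheme whose output is an ONM. Two changes avoid it: measuring the error in mean square (Proposition 3.3), or replacing the Nyström extension by an orthogonal projection [2,11].

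Two questions remain open.

**The exact exponent.** The worst-case dictionary size is linear in $n$ at every fixed loss factor $\rho$. Its dependence on $\rho$ is determined here only between $\rho^{-5}$ and $\rho^{-4}$.

**Low-dimensional data.** The example of Theorem 5.1 has an ambient dimension that grows with $n$, and its kernel is wide compared with its diameter. It gives no lower bound for samples from a fixed low-dimensional manifold, such as those in the experiments of [9]. It would be useful to know which geometric assumptions exclude the propagation described in Lemma 5.2.

## Appendix A. Proof of Lemma 5.3

We use the following case of [12, Theorem 4.6.1]. If $X$ is an $m\times d$ matrix of independent uniform signs and $t\ge0$, then with probability at least $1-2e^{-t^2}$,

$$\big|\,\|Xu\|-\sqrt m\,\big|\le C(\sqrt d+t)\qquad\text{for all unit vectors }u. \tag{A.1}$$

Let $X$ be such a matrix of size $N\times(J+2)$. Apply Eq. (A.1) to $X$ with $t=2$. Apply it also to each submatrix of $JL$ rows, with $t^2=JL\log(eL^5)+4$. There are at most $(eL^5)^{JL}$ such submatrices, so the total failure probability is at most $4e^{-4}<1$. For large $L$, some $X$ therefore satisfies

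$$\|Xu\|\ge\tfrac12\sqrt N\,\|u\|\quad\text{for all }u,\qquad\|X_U\|\le C'\sqrt{JL\log L}\quad\text{for }|U|\le JL .$$

Let $X=WR$ be its QR factorization, with column $-1$ taken first. Then $\|R^{-1}\|\le2/\sqrt N$. The first column of $W$ is the first column of $X$ divided by $\sqrt N$, which gives part 1. Each row of $W$ has norm at most $2\sqrt{(J+2)/N}\le3L^{-3}$, which gives part 2. Finally, for large $L$,

$$\|W_U\|\le2C'L^{-5/2}\sqrt{\log L}\le L^{-2}/100 .\qquad\square$$

## Appendix B. Proof of Proposition 6.1

Note that $\sqrt{n/k}=\alpha s/k\ge\alpha\ge20$. Divide the points into $k$ clusters, each of size $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$. Make each cluster a regular simplex with affinities $1/2$, and let the distances between the clusters tend to infinity.

The limiting kernel is positive definite, with diagonal blocks $\frac12(I+\mathbf 1\mathbf 1^T)$, and it has $\sigma_k>\sigma_{k+1}$. The quantities $\kappa$, $\tau_k$ and $\Delta(S)$ are continuous at this kernel. It suffices to show that, in the limit, $\kappa<2$ and $\Delta(S)>\alpha\tau_k/4$.

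In a cluster $V$ of size $b$, the degrees are $q=(b+1)/2$, and

$$\Phi(x)=\nu_V(\mathbf 1_V+e_x),\qquad\nu_V=q^{-3/2}/2 .$$

Each of $q$, $\nu_V$ and $\|\Phi(x)\|$ varies by a factor of at most $1.01$ between clusters. Thus $\kappa<2$. The $k$ leading eigenvectors span the same space as the vectors $\mathbf 1_V$, so $\tau_k\le1.01\,\nu_V$ for every $V$.

Given $S$, choose a cluster $V$ with $t=|S\cap V|\le s/k$. Then $b-t\ge n/(2k)$. Take $x\in V\setminus S$.

If $t\ge1$, take $x'\in S\cap V$. A direct computation gives

$$\widehat\Phi_S(x)=\frac{\nu_V}{t+1}\big(t\mathbf 1_V+\mathbf 1_{S\cap V}\big),\qquad\widehat\Phi_S(x')=\Phi(x').$$

These vectors differ by $\nu_V/(t+1)$ in each coordinate of $V\setminus S$, while $\|\Phi(x)-\Phi(x')\|=\sqrt2\,\nu_V$. Hence

$$\Delta(S)\ge\nu_V\Big(\frac{\sqrt{b-t}}{t+1}-\sqrt2\Big)\ge\nu_V\Big(\frac\alpha{2\sqrt2}-\sqrt2\Big)\ge0.28\,\alpha\nu_V .$$

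If $t=0$, take any $x'\in S$. Then $\widehat\Phi_S(x)=0$, $\widehat\Phi_S(x')=\Phi(x')$ and $\Phi(x)\perp\Phi(x')$. Hence

$$\Delta(S)\ge\sqrt{\|\Phi(x)\|^2+\|\Phi(x')\|^2}-\|\Phi(x')\|\ge0.4\,\|\Phi(x)\|\ge0.4\,\alpha\nu_V .$$

In both cases, $\Delta(S)>\alpha\tau_k/4$. □
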